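# Tree-DASHA: Distributed Nonconvex Optimization with a Near-Optimal Joint Cost of Compression and Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We propose Tree-DASHA, a method for distributed nonconvex optimization with independent unbiased compressors. In the finite-sum and stochastic rates of DASHA (Tyurin and Richtárik, 2023a), the smoothness constant of the samples is multiplied by the compression parameter $\omega$. Under the same assumptions, we reduce this factor to $\sqrt{\omega}$, up to a logarithm. The new rate is never worse up to constants, and it improves further when the nodes hold similar functions. With Rand$K$, the method keeps the optimal oracle complexity, while its communication bound can be polynomially smaller than that of DASHA. After initialization, the nodes send only compressed vectors. We also prove a lower bound for all randomized algorithms. Together, the two bounds determine the minimax number of rounds up to a factor $\log^{3/2}\min\{\omega,n\}$, and up to a constant when the local datasets are large.

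## 1 Introduction

A node in a distributed training system approximates twice. It replaces its gradient by a mini-batch estimate, and it compresses the estimate before sending it. Each error can be controlled by variance reduction. However, the compressor also amplifies the sampling noise. This paper determines the cost of that interaction.

### 1.1 Problem formulation

A server and $n$ nodes solve
$$\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),$$
where only node $i$ can query $f_i$. An *$\varepsilon$-solution* is a random point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon$.

### 1.2 Gradient oracles

We write $\nabla f_i(x;\xi)$ for a sample gradient in each of three settings.

1. **Gradient Setting.** The oracle is exact: $\nabla f_i(x;\xi)=\nabla f_i(x)$.
2. **Finite-Sum Setting.** Here $f_i=\frac1m\sum_{j=1}^m f_{ij}$, and $\xi$ is a uniform index in $[m]$.
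3. **Stochastic Setting.** Here $f_i(x)=\mathbb E_\xi f_i(x;\xi)$, and one sample may be evaluated at two points.

### 1.3 Oracle complexity

A *round* has the budget of one iteration of DASHA. The server broadcasts one vector, and each node evaluates at most $2B$ sample gradients and sends at most one compressed vector. The *oracle complexity* is the number of sample gradients per node. For $T$ rounds, it is $O(BT)$ plus the initial batch.

### 1.4 Unbiased compressors

A random map $\mathcal C$ belongs to $\mathbb U(\omega)$ if $\mathbb E\,\mathcal C(v)=v$ and $\mathbb E\|\mathcal C(v)-v\|^2\le\omega\|v\|^2$ for all $v$. The classes grow with $\omega$, and we take $\omega\ge1$. The sparsifier Rand$K$, which keeps $K$ random coordinates and scales them by $d/K$, lies in $\mathbb U(d/K)$.

**Assumption 1.1.** Node $i$ uses $\mathcal C_i\in\mathbb U(\omega)$. All compressor calls and all samples use independent randomness.

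### 1.5 Communication complexity

The *communication complexity* is the expected number of coordinates that a node sends. As in DASHA, each node sends one uncompressed vector at initialization. With Rand$K$, the total is at most $d+KT$.

**Table 1.** Rounds needed for an $\varepsilon$-solution, in units of $(f(x^0)-f^*)/\varepsilon$ and without additive start-up terms. Here $\mu:=\sigma^2/(n\varepsilon)$ and $\Lambda:=2+\log_2\min\{\omega,n\}$. The constants, defined in Section 5, satisfy $L,L_\pm\le\widehat L$ and $L_\sigma\le L_{\max}$.

| Setting | Method | Rounds |
|---|---|---|
| Gradient | MARINA, DASHA | $L+\frac{\omega\widehat L}{\sqrt n}$ |
| | **Tree-DASHA** | $L+\frac{\omega L}{n}+\frac{\omega L_\pm}{\sqrt n}$ |
| Finite-sum | DASHA-PAGE | $L+\frac{\omega\widehat L}{\sqrt n}+L_{\max}\sqrt{\frac{\omega^2+m/B}{nB}}$ |
| | **Tree-DASHA** | $L+\frac{\omega L}{n}+\frac{\omega L_\pm}{\sqrt n}+L_\sigma\sqrt{\frac{\omega\Lambda^3+m/B}{nB}}$ |
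| Stochastic | DASHA-MVR | $L+\frac{\omega\widehat L}{\sqrt n}+L_\sigma\sqrt{\frac{\omega^2+\mu/B}{nB}}$ |
| | **Tree-DASHA** | $L+\frac{\omega L}{n}+\frac{\omega L_\pm}{\sqrt n}+L_\sigma\sqrt{\frac{\omega\Lambda^3+\mu/B}{nB}}$ |

## 2 Related Work

**• Uncompressed communication.** SPIDER (Fang et al., 2018) and PAGE (Li et al., 2021) have optimal oracle complexity. Zhou et al. (2018) nest gradient differences over several time scales. Asi et al. (2021) and Arora et al. (2023) arrange them in a binary tree to limit the noise added for privacy. We take the tree from these works and use it to limit compression noise.

**• Compressed communication.** DIANA (Mishchenko et al., 2019) compresses deviations from learned shifts, and MARINA (Gorbunov et al., 2021) compresses gradient differences. DASHA (Tyurin and Richtárik, 2023a) keeps separate estimators for sampling and compression, and the top level of our tree follows this design. Later work treats partial participation (Tyurin and Richtárik, 2023b) and bidirectional compression (Begunov and Tyurin, 2026). To our knowledge, the finite-sum and stochastic rates of DASHA are the best known under its assumptions.

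Shadowheart SGD (Tyurin et al., 2024) averages many compressions of one mini-batch, as we do. Its complexity contains a square-root interaction between compression and sampling. It assumes identical local functions and does not use variance reduction, so its rate is of order $\varepsilon^{-2}$.

**• Similar functions.** Szlendak et al. (2022) introduced the Hessian variance $L_\pm$ and exploited it with exact gradients and correlated permutation compressors. Davies et al. (2021) estimate a mean with error governed by the spread of the inputs. We get a similar effect from independent compressors by repeatedly compressing residuals, a device also used by Huang et al. (2022).

**• Lower bounds.** The standard chain constructions are due to Carmon et al. (2020) and Arjevani et al. (2023). Peng et al. (2026) settled the uncompressed finite-sum case by hiding each direction of the chain weakly in all components, behind a radial map and a flat gate. Our hard instance uses their architecture. The idea of switching off the noise on completed stages comes from Arjevani et al. (2023). What we add is a count of the samples whose information can reach one machine through the compressors.

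## 3 Contributions

**• A better rate under the same assumptions.** We replace $\omega^2$ by $\omega\Lambda^3$ in the sampling term of DASHA-PAGE and DASHA-MVR. If $m\ge B\omega\Lambda^3$, the finite-sum rate is the sum of the rate with exact gradients and the rate without compression.

**• Less communication at the optimal oracle complexity.** In the communication bound of DASHA-PAGE, we replace $L_{\max}$ by $L/\sqrt n+L_\pm+\widetilde O(L_{\max}/\sqrt m)$.

**• An initial batch independent of $\omega$.** In the stochastic setting, the initial batch has size $O(1+\sigma^2/(n\varepsilon))$ for every compressor, and no later message is uncompressed.

**• A lower bound.** We show that the $\sqrt\omega$ term is necessary for arbitrary randomized algorithms, even when every sample function is smooth.

## 4 Algorithm Description

Suppose the nodes spend $c$ rounds sampling $\nabla f_i(x)-\nabla f_i(y)$ and $c$ rounds sending the result. The compressed sampling noise then has variance of order $\omega L_\sigma^2\|x-y\|^2/(nBc^2)$. Because of the factor $c^{-2}$, a difference across $c$ steps costs no more of this noise than a difference across one step. DASHA accumulates about $\omega$ one-step errors. We instead reach every iterate through logarithmically many differences of dyadic lengths.

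Fix a parameter $\tau\in[\max\{1,\omega/n\},\,\omega]$, which sets the average number of rounds per step. Define
$$J=\lceil\log_2(\omega/\tau)\rceil,\qquad S=2^J,\qquad \alpha_k=\max\{2^{-k},\,2^{(k-J)/2},\,1/\Lambda\},\qquad c_k=\lceil\tau2^k\alpha_k\rceil$$
for $0\le k\le J$. Then
$$\omega\le S\tau<2\omega,\qquad c_J\ge S\tau,\qquad J+1\le\Lambda,\qquad \sum_{k=0}^J\alpha_k\le7. \tag{1}$$

A *fresh estimate* of $\nabla f_i(x)$ costs $M$ sample gradients and has variance at most $\sigma_0^2$. In the first two settings it is exact, so $\sigma_0=0$, with $M=1$ and $M=m$ respectively. In the stochastic setting it is an average of $M$ samples, and $\sigma_0^2=\sigma^2/M$. Put $P=\lceil M/(Bc_J)\rceil$.

A bar denotes the average over the nodes. Let $\mathcal C_i^{[c]}(v)$ be the average of $c$ independent compressions of $v$. This map lies in $\mathbb U(\omega/c)$ and takes $c$ rounds to transmit.

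**Algorithm 1: Send$(v_1,\dots,v_n;k)$**

1. Set $z=0$.
2. Repeat $k+1$ times: the server sets $z\leftarrow z+\frac1n\sum_i\mathcal C_i^{[\lceil8\tau\rceil]}(v_i-z)$ and broadcasts $z$.
3. Node $i$ transmits $u_i=\mathcal C_i^{[c_k]}(v_i-z)$. Return $(z,u)$.

**Algorithm 2: Tree-DASHA**

1. Node $i$ computes a fresh estimate $h_i$ at $x^0$, sets $w_i=h_i$, and sends it. The server sets $g^0=\bar w$.
2. For $t=1,\dots,N-1$:
   - Broadcast $x^t=x^{t-1}-\gamma g^{t-1}$.
   - Let the *level* of $t$ be the largest $k\le J$ with $2^k\mid t$, and put $t'=t-2^k$.
   - Node $i$ draws new samples and computes
   $$\delta_i=\frac1{Bc_k}\sum_{j=1}^{Bc_k}\big(\nabla f_i(x^t;\xi_{ij})-\nabla f_i(x^{t'};\xi_{ij})\big).$$
   - If $k<J$, call $(z,u)=\mathrm{Send}(\delta;k)$ and set $g^t=g^{t'}+z+\bar u$.
   - If $k=J$, replace $h_i$ by a fresh estimate at $x^t$ when $PS\mid t$, and by $h_i+\delta_i$ otherwise. Call $(z,u)=\mathrm{Send}(h-w;J)$ and set $g^t=\bar w+z+\bar u$. Then update $w_i\leftarrow w_i+z+u_i/2$, and update $\bar w$ on the server accordingly.
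3. Output $\hat x$ drawn uniformly from $x^0,\dots,x^{N-1}$.

Large batches are spread over several rounds, and these rounds are counted.

## 5 Assumptions

**Assumption 5.1.** The function $f$ is $L$-smooth and bounded below by $f^*$. We write $\Delta=f(x^0)-f^*$.

**Assumption 5.2.** For all $x,y$,
$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)-(\nabla f(x)-\nabla f(y))\|^2\le L_\pm^2\|x-y\|^2.$$

**Assumption 5.3.** The sample gradients are unbiased, and for all $x,y$,
$$\frac1n\sum_i\mathbb E\|\nabla f_i(x;\xi)-\nabla f_i(y;\xi)-(\nabla f_i(x)-\nabla f_i(y))\|^2\le L_\sigma^2\|x-y\|^2.$$

**Assumption 5.4** (stochastic setting only). For all $i$ and $x$, $\mathbb E\|\nabla f_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2$.

The assumptions of DASHA imply these. If each $f_i$ is $L_i$-smooth and $\widehat L^2=\frac1n\sum_iL_i^2$, we can take $L,L_\pm\le\widehat L$. If each $f_{ij}$ is $L_{\max}$-smooth, we can take $\widehat L,L_\sigma\le L_{\max}$. In the gradient setting, $L_\sigma=0$.

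## 6 Theoretical Convergence Rates

One theorem covers all three settings. The proofs are in Appendix C.

**Theorem 6.1.** Let Assumptions 1.1 and 5.1–5.4 hold. Put
$$\mathcal R=\tau L+\frac{\omega L_\pm}{\sqrt n}+L_\sigma\sqrt{\frac{\omega\Lambda^3+M/B}{nB}},\qquad \gamma=\frac{\tau}{11\mathcal R}.$$
Then Algorithm 2 uses at most $66\tau(N-1)$ rounds after initialization, and
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{22\Delta\mathcal R}{\tau N}+\frac{97\sigma_0^2}{n}.$$

Unless stated otherwise, we take $\tau=\max\{1,\omega/n\}$.

### 6.1 Gradient Setting

**Corollary 6.2.** Tree-DASHA finds an $\varepsilon$-solution in
$$T=O\left(\frac\Delta\varepsilon\left[L+\frac{\omega L}n+\frac{\omega L_\pm}{\sqrt n}\right]\right)\text{ rounds.}$$

Thus arbitrary independent compressors achieve the dependence on $L_\pm$ that Szlendak et al. (2022) obtain with permutation compressors.

### 6.2 Finite-Sum Setting

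**Corollary 6.3.** Tree-DASHA finds an $\varepsilon$-solution in
$$T=O\left(\frac\Delta\varepsilon\left[L+\frac{\omega L}n+\frac{\omega L_\pm}{\sqrt n}+L_\sigma\sqrt{\frac{\omega\Lambda^3+m/B}{nB}}\right]\right)$$
rounds, with oracle complexity $O(m+BT)$. If $L_\pm\le\sqrt nL$, the last term can instead be replaced by $mL/B$, by running the method with exact local gradients and a suitable $\tau$.

For Rand$K$, fix any $\widetilde L\ge\max\{L,L_\pm,L_\sigma\}$ and define
$$\mathcal L=\min\left\{\widetilde L,\ \frac L{\sqrt n}+L_\pm+\frac{(2+\log_2n)^3\,\widetilde L}{\sqrt M}\right\}.$$
In the Rand$K$ corollaries, $d$ is assumed large enough that the stated $K$ is at least one.

**Corollary 6.4.** Let $\widetilde L=L_{\max}$, $B\le\sqrt{m/n}$ and $K=\Theta\big(Bd\mathcal L/(L_{\max}\sqrt m)\big)$. The communication and oracle complexities are
$$O\left(d+\frac{\mathcal L\Delta d}{\varepsilon\sqrt n}\right)\qquad\text{and}\qquad O\left(m+\frac{L_{\max}\Delta\sqrt m}{\varepsilon\sqrt n}\right).$$

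DASHA-PAGE has the same oracle bound, with $L_{\max}$ in place of $\mathcal L$ in the communication bound.

### 6.3 Stochastic Setting

**Corollary 6.5.** Take $M=\lfloor194\sigma^2/(n\varepsilon)\rfloor+1$. Tree-DASHA finds an $\varepsilon$-solution in
$$T=O\left(\frac\Delta\varepsilon\left[L+\frac{\omega L}n+\frac{\omega L_\pm}{\sqrt n}+L_\sigma\sqrt{\frac{\omega\Lambda^3}{nB}}+\frac{L_\sigma\sigma}{\sqrt\varepsilon\,nB}\right]\right)$$
rounds, with oracle complexity $O(M+BT)$.

**Corollary 6.6.** In addition, let $B\le\sigma/(n\sqrt\varepsilon)$ and $K=\Theta\big(Bd\mathcal L/(\widetilde L\sqrt M)\big)$. The communication and oracle complexities are
$$O\left(d+\frac{\mathcal L\Delta d}{\varepsilon\sqrt n}\right)\qquad\text{and}\qquad O\left(\frac{\sigma^2}{n\varepsilon}+\frac{\widetilde L\Delta\sigma}{n\varepsilon^{3/2}}\right).$$

### 6.4 Lower Bound

We allow any randomized algorithm of the following form. It starts from $x^0=0$, and all sample values and gradients at $0$ are public. Each round has three parts:

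1. The server broadcasts arbitrary information.
2. Each node chooses $2B$ pairs of a sample and a point, and receives the corresponding values and gradients.
3. Each node sends an arbitrary vector through its compressor.

After $T$ rounds, the server outputs a point.

We use the *erasure compressor*, which returns $(\omega+1)v$ with probability $1/(\omega+1)$ and zero otherwise. It lies in $\mathbb U(\omega)$.

Let $\mathcal F$ be the class of problems, in any dimension, that satisfy Assumptions 5.1 and 5.4, in which every $f_i-f$ is $L_\pm$-smooth and every $f_i(\cdot;\xi)-f_i$ is $L_\sigma$-smooth. These problems satisfy Assumptions 5.2 and 5.3.

**Theorem 6.7.** Let $n\ge2$ and $L/\sqrt n\le L_\pm\le\sqrt nL$. Suppose an algorithm with independent erasure compressors finds an $\varepsilon$-solution of every problem in $\mathcal F$ in $T$ rounds. In the finite-sum setting,
$$T+\omega+\frac mB=\Omega\left(\frac\Delta\varepsilon\left[L+\frac{\omega L_\pm}{\sqrt n}+\min\left\{\frac{mL}B,\ L_\sigma\sqrt{\frac{\omega+m/B}{nB}}\right\}\right]\right).$$
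In the stochastic setting, if $L_\sigma\le L\sigma/\sqrt\varepsilon$, then with $\mu=\sigma^2/(n\varepsilon)$,
$$T+\omega+\frac\mu B=\Omega\left(\frac\Delta\varepsilon\left[L+\frac{\omega L_\pm}{\sqrt n}+L_\sigma\sqrt{\frac{\omega+\mu/B}{nB}}\right]\right).$$

In this range $\omega L/n\le\omega L_\pm/\sqrt n$. Hence Corollaries 6.3 and 6.5 are optimal up to the additive start-up terms and a factor $\Lambda^{3/2}$ in one term. The conclusion can also be stated with the constants of DASHA.

**Corollary 6.8.** Let $n\ge2$ and $L\le\widehat L\le\min\{L_{\max},\sqrt nL\}$. Under the assumptions of DASHA-PAGE, the minimax number of rounds is
$$\frac\Delta\varepsilon\left[L+\frac{\omega\widehat L}{\sqrt n}+\min\left\{\frac{mL}B,\ L_{\max}\sqrt{\frac{\omega+m/B}{nB}}\right\}\right],$$
up to an additive $O(\omega+m/B)$ and a factor $O(\Lambda^{3/2})$. The factor is $O(1)$ when $m\ge B\omega\Lambda^3$.

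### 6.5 Comparison of Tree-DASHA and DASHA

Since $\Lambda^3=O(\omega)$, each of our rates in Table 1 is at most a constant times the corresponding rate of DASHA.

Retuning DASHA does not recover the gain. Take $L=\widehat L=1$, $L_{\max}=\sqrt m$ and $m\ge n$, and measure costs in units of $\Delta/\varepsilon$. For $K\le d/2$, the round bound $T$ of DASHA-PAGE is at least of order $\max\{1,(d/K)\sqrt{m/(nB)}\}$. Therefore
$$(KT)^2(BT)=\Omega(d^2m/n).$$
Any tuning that keeps its oracle bound at $O(m/\sqrt n)$ thus has a communication bound of $\Omega(d/n^{1/4})$. Corollary 6.4 gives $O(m/\sqrt n)$ and $\widetilde O(d/\sqrt n)$ at the same time.

There is also a gain when $L$ and $L_{\max}$ are comparable and the nodes are similar. If $L_\pm\le L_{\max}/\sqrt n$ and $m\ge n(2+\log_2n)^6$, the leading communication term falls from $d/(\varepsilon\sqrt n)$ to $d/(\varepsilon n)$ at the same oracle complexity.

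The results have three limits. When $L$, $L_\pm$ and $L_{\max}$ are all comparable, we do not improve the finite-sum rate, and Theorem 6.7 shows that no method does. We do not know whether the logarithm is necessary. Finally, the lower bound is a worst case over $\mathbb U(\omega)$ and over the dimension, and it is not a statement about Rand$K$ in particular.

## Appendix A. Auxiliary Facts

1. (Li et al., 2021.) If $f$ is $L$-smooth and $x^+=x-\gamma g$ with $\gamma>0$, then
$$f(x^+)\le f(x)-\frac\gamma2\|\nabla f(x)\|^2-\Big(\frac1{2\gamma}-\frac L2\Big)\|x^+-x\|^2+\frac\gamma2\|g-\nabla f(x)\|^2.$$
2. Let $Q$ be a positive semidefinite quadratic form. Then $\mathbb EQ(v)=Q(\mathbb Ev)+\mathbb EQ(v-\mathbb Ev)$, and $Q(a+b)\le(1+s)Q(a)+(1+1/s)Q(b)$ for $s>0$.
3. (Ball, 1997.) If $u$ is uniform on the unit sphere of $\mathbb R^D$, $\|e\|\le1$ and $a>0$, then $\mathbb P(\langle u,e\rangle>a)\le \exp(-Da^2/2)$.
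4. The likelihood ratio of $\mathcal N(\nu,I/D)$ to $\mathcal N(0,I/D)$ has second moment $\exp(D\|\nu\|^2)$ under the latter law.

## Appendix B. Compressors Facts

For a tuple $v=(v_1,\dots,v_n)$, let
$$|v|^2=\frac1n\sum_i\|v_i\|^2,\qquad Q_k(v)=\frac87|v-\bar v|^2+8^{-k-1}\|\bar v\|^2.$$
A single vector is subtracted from a tuple componentwise. Write $\nabla\mathbf f=(\nabla f_1,\dots,\nabla f_n)$. The identity $|v|^2=|v-\bar v|^2+\|\bar v\|^2$ and Assumptions 5.1 and 5.2 give
$$Q_k(v)\le\frac87|v|^2,\qquad Q_k\big(\nabla\mathbf f(x)-\nabla\mathbf f(y)\big)\le\Big(\frac87L_\pm^2+8^{-k-1}L^2\Big)\|x-y\|^2. \tag{2}$$

**Lemma B.1.** For fixed $v$, the output of $\mathrm{Send}(v;k)$ satisfies
$$\mathbb E[z+\bar u]=\bar v,\qquad \mathbb E\|z+\bar u-\bar v\|^2\le\frac{\omega}{nc_k}Q_k(v).$$
If $k=J$, then also $\mathbb E|v-z-u/2|^2\le Q_J(v)/2$.

*Proof.* Consider one pass $z\mapsto z^+$ of Line 2. By independence and $\tau\ge\omega/n$,
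$$\mathbb E\big[\|z^+-\bar v\|^2\mid z\big]\le\frac{\omega}{8\tau n}|v-z|^2\le\frac18\big(|v-\bar v|^2+\|z-\bar v\|^2\big).$$
After $k+1$ passes, $\mathbb E\|z-\bar v\|^2\le\frac17|v-\bar v|^2+8^{-k-1}\|\bar v\|^2$. Hence $\mathbb E|v-z|^2\le Q_k(v)$.

Given $z$, the $u_i$ are independent, with means $v_i-z$ and variances at most $(\omega/c_k)\|v_i-z\|^2$. This proves the first two claims. Since $c_J\ge\omega$, for $k=J$ we also have
$$\mathbb E\big[\|v_i-z-u_i/2\|^2\mid z\big]\le\frac14\Big(1+\frac\omega{c_J}\Big)\|v_i-z\|^2\le\frac12\|v_i-z\|^2.\qquad∎$$

## Appendix C. Theorems with Proofs

### C.1 Proof of Theorem 6.1

Put $x^N=x^{N-1}-\gamma g^{N-1}$ and
$$e^t=g^t-\nabla f(x^t),\qquad \mathcal D=\sum_{t<N}\mathbb E\|x^{t+1}-x^t\|^2,\qquad \mathcal E=\sum_{t<N}\mathbb E\|e^{S\lfloor t/S\rfloor}\|^2.$$
All these moments are finite, by induction on $t$. The first lemma handles the levels below $J$, and the second handles level $J$.

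**Lemma C.1.**
$$\sum_{t<N}\mathbb E\|e^t\|^2\le\mathcal E+\left(\frac{L^2}4+\frac{6\omega^2L_\pm^2}{n\tau^2}+\frac{2\omega\Lambda^3L_\sigma^2}{nB\tau^2}\right)\mathcal D.$$

*Proof.* Let $t$ have level $k<J$, and let $\mathbb E_t$ condition on everything before the sampling at step $t$. Then
$$\mathbb E_t\delta=\nabla\mathbf f(x^t)-\nabla\mathbf f(x^{t'}),\qquad \mathbb E_t|\delta-\mathbb E_t\delta|^2\le\frac{L_\sigma^2}{Bc_k}\|x^t-x^{t'}\|^2.$$
The three terms of
$$e^t=e^{t'}+(\bar\delta-\mathbb E_t\bar\delta)+(z+\bar u-\bar\delta)$$
are uncorrelated, because each of the last two has mean zero given the preceding randomness. Independence across nodes, Lemma B.1, Fact 2 and (2) give
$$\mathbb E\|e^t\|^2\le\mathbb E\|e^{t'}\|^2+V_k\,\mathbb E\|x^t-x^{t'}\|^2, \tag{3}$$
where
$$V_k=\frac{L_\sigma^2}{nBc_k}+\frac\omega{nc_k}\left(\frac87L_\pm^2+8^{-k-1}L^2+\frac{8L_\sigma^2}{7Bc_k}\right).$$

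For each $s<N$, apply (3) repeatedly until the index reaches $S\lfloor s/S\rfloor$. Each application clears the lowest nonzero binary digit. So an index $t$ of level $k<J$ is visited only from the $2^k$ starting points $s\in[t,t+2^k)$. Moreover,
$$\|x^t-x^{t'}\|^2\le2^k\sum_{l=t'}^{t-1}\|x^{l+1}-x^l\|^2,$$
and the intervals $[t',t)$ of one level are disjoint. Therefore
$$\sum_{t<N}\mathbb E\|e^t\|^2\le\mathcal E+\mathcal D\sum_{k<J}4^kV_k.$$

The bounds $\alpha_k\ge2^{(k-J)/2}$, $\alpha_k\ge2^{-k}$ and $\alpha_k\ge1/\Lambda$, together with (1), give respectively
$$\sum_{k<J}\frac{4^k}{c_k}\le\frac{S}{(\sqrt2-1)\tau}\le\frac{5\omega}{\tau^2},\qquad \sum_{k<J}\frac{4^k8^{-k-1}}{c_k}\le\frac1{4\tau},\qquad \sum_{k<J}\frac{4^k}{c_k^2}\le\frac{\Lambda^3}{\tau^2}.$$
Substitute these sums and use $\omega\le n\tau$ and $5+\frac87\Lambda^3\le2\Lambda^3$. ∎

**Lemma C.2.**
$$\mathcal E\le\frac{97N\sigma_0^2}n+\left(\frac{21}4L^2+\frac{96\omega^2L_\pm^2}{n\tau^2}+\frac{(96\omega+M/B)L_\sigma^2}{nB\tau^2}\right)\mathcal D.$$

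*Proof.* Let $R=\lfloor(N-1)/S\rfloor$, and let $h^r,w^r$ be the tuples after step $rS$. Define
$$\eta^r=h^r-\nabla\mathbf f(x^{rS}),\qquad d_r=\mathbb E\|x^{rS}-x^{(r-1)S}\|^2,\qquad \beta=\frac{L_\sigma^2}{Bc_J}.$$
By the Cauchy–Schwarz inequality, $\sum_{r=1}^Rd_r\le S\mathcal D$.

*Sampling error.* The tuple $\eta^r$ is the error of the latest fresh estimate plus the later mini-batch errors. Given the past, each of these errors is centered and independent across nodes. Hence
$$\mathbb E|\eta^r|^2\le b_r,\qquad \mathbb E\|\bar\eta^r\|^2\le\frac{b_r}n,\qquad b_r:=\sigma_0^2+\beta\sum_{s=P\lfloor r/P\rfloor+1}^rd_s.$$
The quantity $\mathbb E|\eta^r-\eta^{r-1}|^2$ is at most $\beta d_r$ if $P\nmid r$, and at most $\sigma_0^2+b_{r-1}$ if $P\mid r$. Thus
$$\sum_{r=1}^R\mathbb E|\eta^r-\eta^{r-1}|^2\le2\beta S\mathcal D+2R\sigma_0^2. \tag{4}$$

*Compression error.* Put $q_0=0$ and $q_r=\mathbb EQ_J(h^r-w^{r-1})$. Lemma B.1 gives $\mathbb E|h^r-w^r|^2\le q_r/2$, and this also holds for $r=0$. Split
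$$h^r-w^{r-1}=(h^r-h^{r-1})+(h^{r-1}-w^{r-1}).$$
Fact 2 with $s=2$ and (2) yield
$$q_r\le3\,\mathbb EQ_J(h^r-h^{r-1})+\frac67q_{r-1}.$$
Fact 2 with $s=1$ and (2) yield
$$\mathbb EQ_J(h^r-h^{r-1})\le\Big(\frac{16}7L_\pm^2+\frac{L^2}{4S^3}\Big)d_r+\frac{16}7\mathbb E|\eta^r-\eta^{r-1}|^2.$$
Summing over $r$ and using (4), we obtain
$$\sum_{r=1}^Rq_r\le\Big(48L_\pm^2+\frac{21L^2}{4S^3}+96\beta\Big)S\mathcal D+96R\sigma_0^2. \tag{5}$$

*Total error.* By Lemma B.1, $\mathbb E\|e^{rS}\|^2\le b_r/n+\omega q_r/(nc_J)$. Each $d_s$ occurs in at most $P-1$ of the numbers $b_r$, so
$$\mathcal E\le\frac{N\sigma_0^2}n+\frac{S^2\beta(P-1)}n\mathcal D+\frac{S\omega}{nc_J}\sum_{r=1}^Rq_r.$$
Insert (5). The claim follows from
$$P-1\le\frac M{Bc_J},\qquad \frac S{c_J}\le\frac1\tau,\qquad S\le\frac{2\omega}\tau,\qquad \omega\le\min\{c_J,n\tau\},\qquad SR\le N.\qquad∎$$

*Proof of Theorem 6.1.* The two lemmas give $\sum_{t<N}\mathbb E\|e^t\|^2\le A\mathcal D+97N\sigma_0^2/n$, where
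$$A=6L^2+\frac{102}{n\tau^2}\left(\omega^2L_\pm^2+\frac{L_\sigma^2}B\Big(\omega\Lambda^3+\frac MB\Big)\right).$$
We have $L+\sqrt A\le11\mathcal R/\tau=1/\gamma$. Hence $\gamma A\le\sqrt A$ and $1/\gamma-L-\gamma A\ge0$. Summing Fact 1 over $t<N$ gives
$$\frac\gamma2\sum_{t<N}\mathbb E\|\nabla f(x^t)\|^2\le\Delta-\frac12\Big(\frac1\gamma-L-\gamma A\Big)\mathcal D+\frac{97\gamma N\sigma_0^2}{2n}.$$
Dividing by $\gamma N/2$ proves the convergence bound.

It remains to count rounds. A step of level $k$ takes $2c_k+(k+1)\lceil8\tau\rceil$ rounds, and there are at most $(N-1)/2^k$ such steps. A fresh estimate takes at most $Pc_J$ further rounds, and there are at most $(N-1)/(PS)$ of them. Since $c_k\le2\tau2^k\alpha_k$, the total is at most
$$\tau(N-1)\Big(4\sum_k\alpha_k+9\sum_k\frac{k+1}{2^k}+2\Big)\le66\tau(N-1).\qquad∎$$

### C.2 Proofs of Corollaries 6.2–6.6

*Round bounds.* In every setting, $97\sigma_0^2/n\le\varepsilon/2$. Taking $N=\lfloor44\Delta\mathcal R/(\tau\varepsilon)\rfloor+1$ gives an $\varepsilon$-solution in $T=O(\Delta\mathcal R/\varepsilon)$ rounds. This proves Corollaries 6.2 and 6.5 and the first part of Corollary 6.3.

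*Exact local gradients.* Run the gradient version on the finite sum, at a cost of $\lceil m/B\rceil$ extra rounds per step. Then
$$T=O\left(\frac\Delta\varepsilon\Big(\tau+\frac mB\Big)\Big(L+\frac{\omega L_\pm}{\tau\sqrt n}\Big)\right).$$
If $m/B\le\omega$, choose $\tau=\max\{1,\omega/n,m/B\}$. Otherwise choose $\tau=\omega$ and use $L_\pm\le\sqrt nL$. This proves the second part of Corollary 6.3.

*Rand$K$.* In Corollaries 6.4 and 6.6, we have $B\le\sqrt{M/n}$ and $\omega=d/K=\Theta\big(\widetilde L\sqrt M/(B\mathcal L)\big)$. We first check that $\omega\Lambda^3=O(M/B)$. If $\mathcal L=\widetilde L$, then $\omega\Lambda^3=O(\omega^2)=O(M/B^2)$. Otherwise $\mathcal L\ge\Lambda^3\widetilde L/\sqrt M$, and the bound is immediate.

Since also $L/\sqrt n+L_\pm\le2\mathcal L$, every term of $\mathcal R$ is $O\big(\widetilde L\sqrt M/(B\sqrt n)\big)$. Substituting into $d+KT$ and $M+2BT$ proves both corollaries. ∎

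### C.3 Proof of Theorem 6.7

Apart from the problem parameters, the notation in this subsection is independent of that in Algorithm 2. The letter $C$ denotes absolute constants.

**The chain.** Let $x=(x_1,\dots,x_H)\in(\mathbb R^D)^H$, and let $u_1,\dots,u_H$ be unit vectors. Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$. Define
$$\rho(v)=\frac v{\sqrt{1+\|v\|^2}},\qquad y_s=\langle u_s,\rho(x_s)\rangle,\qquad \psi_0=1,\qquad \psi_s=\psi(y_s),$$
$$\Sigma_s=\sum_{k=s}^H\psi_k,\qquad \chi_s=1-\psi(\Sigma_s).$$
The *depth* of $x$ is the largest $s$ with $y_s>1/8$, or zero if there is none. For $\zeta=(\zeta_1,\dots,\zeta_H)$, put
$$F_\zeta(x)=\frac12\|x\|^2-\sum_{s=1}^H\psi_{s-1}\big(1+\langle u_s+\chi_s\zeta_s,\rho(x_s)\rangle\big), \tag{6}$$
and let $F=F_0$. The map $\zeta\mapsto F_\zeta$ is affine.

**Lemma C.3.**

(a) $F$ is $C$-smooth, and $F(0)-\inf F\le2H$.

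(b) If $x$ has depth less than $H$, then $\|\nabla F(x)\|\ge1/5$.

(c) The gradient and Hessian of $F_\zeta-F$ have norm at most $C\max_s\|\zeta_s\|$ everywhere.

*Proof.* (a) For $\|a\|\le1$, the function $\langle a,\rho(\cdot)\rangle$ and its first two derivatives are bounded by $C$. So each term of the sum in $F$ has a bounded Hessian and involves at most two adjacent blocks. This gives smoothness. Also $F(0)=-1$ and $F\ge-2H$.

(b) Let $s$ be the first index with $y_s<1/4$. It exists because $y_H\le1/8$, and it satisfies $\psi_{s-1}=1$. Write $y=y_s$, $u=u_s$, $\rho=\rho(x_s)$ and $r=\sqrt{1+\|x_s\|^2}$. Then
$$\nabla_{x_s}F=r\rho-\frac br(u-y\rho),$$
where $b=1+\psi'(y_s)(1+y_{s+1})\ge1$ for $s<H$, and $b=1$ for $s=H$. Using $\|\rho\|^2=1-r^{-2}$, we get
$$\langle\nabla_{x_s}F,\rho-u\rangle=r-\frac1r-ry+\frac br\Big(1-y^2-\frac y{r^2}\Big)\ge r(1-y)-\frac{y^2}r-\frac y{r^3}.$$
The inequality holds because the bracket is nonnegative for $-1<y<1/4$. The right side is at least $7/16$ for $0\le y<1/4$, and at least $1$ for $y<0$. Since $\|\rho-u\|\le2$, the claim follows.

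(c) By homogeneity, assume $\max_s\|\zeta_s\|=1$. Write
$$F-F_\zeta=\sum_s\chi_sp_s,\qquad p_s=\psi_{s-1}\langle\zeta_s,\rho(x_s)\rangle.$$
A nonnegative function on $\mathbb R$ satisfies $(\psi')^2\le2\|\psi''\|_\infty\psi$. Therefore
$$|p_s|\le\psi_{s-1},\qquad \|\nabla p_s\|^2\le C\psi_{s-1},\qquad \|\nabla^2p_s\|\le C.$$

Fix $x$ and let $\mathcal A=\{s:\Sigma_s<1/4\}$. This is a final segment of $[H]$, so $\sum_{s\in\mathcal A}\psi_{s-1}\le5/4$. For $s\notin\mathcal A$, the function $\chi_s$ and its first two derivatives vanish at $x$. For $s\in\mathcal A$ they are bounded by $C$, because $\|\nabla\Sigma_s\|^2\le C\Sigma_s$ and $\nabla^2\Sigma_s$ is block diagonal with bounded blocks.

Each block occurs in at most two of the $p_s$. Hence, for any coefficients $|a_s|\le1$,
$$\sum_{s\in\mathcal A}|p_s|\le C,\qquad \Big\|\sum_{s\in\mathcal A}a_s\nabla p_s\Big\|^2\le2\sum_{s\in\mathcal A}\|\nabla p_s\|^2\le C,\qquad \Big\|\sum_{s\in\mathcal A}a_s\nabla^2p_s\Big\|\le C.$$
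These estimates bound the gradient $\sum_s(\chi_s\nabla p_s+p_s\nabla\chi_s)$. They also bound each of the three parts of the second derivative along a unit vector $v$,
$$\sum_s\big(\chi_s\,v^\top\nabla^2p_s\,v+2\langle\nabla\chi_s,v\rangle\langle\nabla p_s,v\rangle+p_s\,v^\top\nabla^2\chi_s\,v\big).\qquad∎$$

**The random instance.** Give each component $(i,j)$ a *label*, and split the labels into *groups*, in one of two ways.

- *Node layout.* The label is $i$, and all labels form one group.
- *Sample layout.* The label is $(i,j)$, and the labels of each node form one group.

Fix $G\ge0$ and $\kappa=32\sqrt G$. A set of labels is *light* if it has at most $G$ elements and contains at most half of each group.

Independently, draw each $u_s$ uniformly from the unit sphere and draw $z_{s,a}\sim\mathcal N(0,I_D/D)$ for every block $s$ and label $a$. Set
$$\zeta_{s,a}=\kappa\big(z_{s,a}-\text{the mean of }z_{s,\cdot}\text{ over the group of }a\big).$$
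A component with label $a$ is $F_{ij}=F_{\zeta_{\cdot,a}}$. The components average to $F$. In the sample layout, this already holds at each node.

**What a query can depend on.** Fix the random seed of the algorithm and the pattern of erasures. Both are independent of the instance. The *past* of a query made in round $t$ consists of:

- the queries of the same node in earlier rounds;
- for each successful transmission in a round $t_1<t$, the queries of its sender in rounds up to $t_1$.

The past of a query contains the past of each of its members. A query is determined by the public data at $0$ and the answers in its past. We treat the output as a query made in round $T+1$ by an extra node.

**Lemma C.4.** The following holds with probability tending to one as $D\to\infty$, uniformly over algorithms, seeds and erasure patterns. Let $s\ge2$. Suppose that all queries in the past of a given query have depth less than $s$, and that those of depth $s-1$ have a light set of labels. Then the given query has $y_s\le1/8$.

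*Proof.* Fix $s\ge2$ and a light set $I$. Define a *modified run* by changing the oracle as follows. In (6), replace $\psi_k$ by zero for every $k\ge s$, including inside the sums $\Sigma$. For labels outside $I$, also delete the $s$-th term.

The public data at $0$ involve only block 1. So the modified run depends on $(u_s,z_{s,\cdot})$ only through the vectors $u_s+\zeta_{s,a}$ with $a\in I$.

Condition on all other blocks and drop the index $s$. Let $\pi_a\le1/2$ be the fraction of the group of $a$ that lies in $I$. Define
$$z'_a=z_a+\frac{u}{\kappa(1-\pi_a)}\quad(a\in I),\qquad z'_a=z_a\quad(a\notin I).$$
If $G=0$, then $I$ is empty and $z'=z$. For $a\in I$,
$$\kappa\big(z'_a-\text{the group mean of }z'\big)=u+\zeta_a.$$
Thus, for any fixed query position in the modified run, $\rho(x_s)=\phi(z')$, where $\|\phi\|\le1$ and the map $\phi$ does not depend on $u$.

Given $u$, the shift $z'-z$ has squared norm at most $1/256$, since $|I|\le G$ and $\kappa^2=1024G$. Change measure from $z'$ to $z$, which is independent of $u$. The Cauchy–Schwarz inequality and Facts 3 and 4 give
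$$\mathbb P\big(\langle u,\phi(z')\rangle>1/8\big)\le\Big(e^{D/256}\,\mathbb P\big(\langle u,\phi(z)\rangle>1/8\big)\Big)^{1/2}\le e^{-D/512}.$$
The number of choices of $s$, $I$ and the query position does not depend on $D$. By a union bound, with probability tending to one, every query in every modified run $(s,I)$ has $y_s\le1/8$.

Now take a query of the true run as in the statement, and let $I$ be its light set. At a point of depth less than $s$, each $\psi_k$ with $k\ge s$ vanishes together with its gradient. At a point of depth less than $s-1$, the same holds for $\psi_{s-1}$. The true and modified oracles therefore agree on every query in its past. By induction on rounds, the two runs agree on that past, and hence on the query itself. ∎

For a scale $\lambda>0$, set $H=\lfloor\lambda\Delta/(200\varepsilon)\rfloor$ and
$$f_{ij}(x)=\frac{100\varepsilon}\lambda F_{ij}\Big(\frac{\lambda x}{10\sqrt\varepsilon}\Big).$$
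Call an instance *regular* if $\|z_{s,a}\|\le2$ for all $s$ and $a$. This has probability tending to one as $D\to\infty$. By Lemma C.3, there is an absolute constant $C_0$ such that every regular instance satisfies $f(0)-\inf f\le\Delta$ and
$$\|\nabla^2f\|\le C_0\lambda,\qquad \|\nabla^2(f_{ij}-f)\|\le C_0\lambda\sqrt G,\qquad \|\nabla(f_{ij}-f)\|^2\le C_0G\varepsilon. \tag{7}$$
Moreover, $\|\nabla f\|^2\ge4\varepsilon$ wherever the rescaled point has depth less than $H$.

**Lemma C.5.** Let $\theta>0$ and $Z=\lceil n\theta/\omega\rceil$. Suppose that the queries made by any $Z$ or fewer nodes during fewer than $\theta$ rounds always have a light set of labels. If an algorithm finds an $\varepsilon$-solution of every regular instance in $T$ rounds, then
$$T+\frac\theta4\ge\frac{\theta\lambda\Delta}{1600\,\varepsilon}.$$

*Proof.* The claim is trivial for $H\le1$, so let $H\ge2$. Suppose the event of Lemma C.4 holds and the output has depth $H$. Let $t_s$ be the first round containing a query of depth at least $s$. Then $1\le t_1\le\dots\le t_H\le T+1$.

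Fix $s\ge2$ and take such a query in round $t_s$. All queries in its past have depth less than $s$. Its own depth cannot be $s'>s$, by Lemma C.4 applied to $s'$ and the empty set. So it has $y_s>1/8$, and the queries of depth $s-1$ in its past have a set of labels that is not light.

Those queries were made in rounds $t_{s-1},\dots,t_s-1$. They come from at most $X_s+1$ nodes, where $X_s$ counts the successful transmissions in these rounds. Therefore $t_s-t_{s-1}\ge\theta$ or $X_s\ge Z$. The intervals are disjoint for different $s$, so
$$H-1\le\frac T\theta+\frac XZ, \tag{8}$$
where $X$ is the total number of successful transmissions.

Since $\mathbb EX=nT/(\omega+1)$, the right side of (8) has mean at most $2T/\theta$. Suppose $T\le\theta(H-1)/8$. By Markov's inequality, (8) then has probability at most $1/4$. For large $D$, with probability at least $1/2$ the instance is regular and the output has depth less than $H$. So some regular instance has $\mathbb E\|\nabla f(\hat x)\|^2\ge2\varepsilon$, a contradiction.

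Hence $T>\theta(H-1)/8$. The claim follows from $H-1\ge\lambda\Delta/(200\varepsilon)-2$. ∎

*Proof of Theorem 6.7.* We apply Lemma C.5 three times. Each time, (7) gives the smoothness conditions of $\mathcal F$. In the first two cases $f_{ij}=f_i$, so they apply in both settings.

(i) Use the node layout with $G=0$, $\theta=1$ and $\lambda=L/C_0$. No query is made in fewer than one round, so the hypothesis holds. We get $T+1=\Omega(L\Delta/\varepsilon)$.

(ii) Use the node layout with $G=n$, $\theta=\omega/4$ and $\lambda=L_\pm/(C_0\sqrt n)\le L/C_0$. The hypothesis holds because $Z=\lceil n/4\rceil\le n/2$. We get $T+\omega=\Omega\big(\omega L_\pm\Delta/(\varepsilon\sqrt n)\big)$.

(iii) Assume $L_\sigma>0$, since otherwise we are done. Use the sample layout, in which $f_i=f$, and let $\omega/n\le\theta\le m/(4B)$. In fewer than $\theta$ rounds, a node makes at most $2B\theta\le m/2$ queries. Also $Z\le2n\theta/\omega$. So the hypothesis holds with
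$$G=4nB\theta\min\{1,\theta/\omega\},\qquad \lambda=\frac1{C_0}\min\Big\{L,\frac{L_\sigma}{\sqrt G}\Big\}.$$
Since $\theta^2/G=\max\{\theta,\omega\}/(4nB)$, we obtain
$$T+\omega+\theta=\Omega\left(\frac\Delta\varepsilon\min\left\{L\theta,\ L_\sigma\sqrt{\frac{\omega+\theta}{nB}}\right\}\right). \tag{9}$$
For $\theta<\omega/n$, inequality (9) follows from (ii), because $L\theta\le\omega L/n\le\omega L_\pm/\sqrt n$.

In the finite-sum setting, take $\theta=m/(4B)$ and combine (i), (ii) and (9).

In the stochastic setting, take
$$\theta=c\sqrt{\frac\mu B\Big(\omega+\frac\mu B\Big)}$$
with a small absolute constant $c\le1$, and let $\xi$ be uniform on $m=\lceil4B\theta\rceil$ components. Checking the cases $\omega\le\mu/B$ and $\omega>\mu/B$ separately gives $G\le8cn\mu=8c\sigma^2/\varepsilon$. By (7), the variance is at most $\sigma^2$ once $8cC_0\le1$. Finally, $L\ge L_\sigma/\sqrt{n\mu}$ by assumption, so
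$$L\theta\ge cL_\sigma\sqrt{\frac{\omega+\mu/B}{nB}},\qquad \frac{c\mu}B\le\theta\le\omega+\frac\mu B.$$
Combining (i), (ii) and (9) completes the proof. ∎

*Proof of Corollary 6.8.* The upper bound is Corollary 6.3 with $L_\pm=\widehat L$ and $L_\sigma=L_{\max}$. For the lower bound, apply Theorem 6.7 with the constants $(L/3,\widehat L/3,L_{\max}/3)$. By the triangle inequality, every problem in that class has $\widehat L$-smooth functions $f_i$ and $L_{\max}$-smooth components $f_{ij}$. ∎
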